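# Typical cells of the loss surface hold one valley, then exponentially many, then none

Claude

*Autonomous unpublished manuscript*

## Abstract

A piecewise linear activation divides the loss surface of a neural network into smooth cells. He, Wang and Tao (2020) state that, for one hidden layer, the local minima of a cell form one connected valley. We show that this statement fails, and we determine how many valleys a cell holds. Our results cover one hidden layer on linearly independent inputs, and almost all cells of deep networks with wide lower layers on inputs in general position.

We first prove that the valleys are the solution clusters of a Boolean formula in the signs of the output weights. With $m$ ReLU units in the last hidden layer, the largest possible number of valleys is exactly $\binom{m}{\lfloor m/2\rfloor}$, and every finite simplicial complex occurs as the homotopy type of the minima of a cell. We then find two sharp transitions for a uniformly random ReLU cell. For even $m$ and $n$ samples with balanced label signs, the cell has one valley up to $n=2^{m/2}\log 4$, exponentially many up to $n=2^{m/2}m\log 2$, and none afterwards. We compute the exponent throughout the middle phase.

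## 1 Introduction

Trained neural networks can often be joined by paths of nearly constant loss (Garipov et al., 2018). A natural place to start studying such paths is a single smooth piece of the loss surface. When the activation is piecewise linear, fixing the linear piece used by every unit on every sample singles out a *cell*.

He, Wang and Tao (2020) study the cells of networks with one hidden layer and one output. Their Theorem 2 shows that each local minimum is optimal in its cell. Their Theorem 3 states that, under a strictly convex loss, these minima form a single *valley*: any two are joined in the cell by a path of constant risk.

This paper asks how many valleys a cell actually holds. The answer is not always one. Take two ReLU units, squared loss, inputs $e_1,e_2$ and labels $1,-1$. The cell in which all preactivations are positive contains the exact fit

$$W_1=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad a=(1,-1),$$

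where $a$ is the vector of output weights. It also contains the fit obtained by exchanging the units. Every path between them passes through $a_1=0$, where the two predictions cannot have opposite signs. The published proof infers from strict convexity that $\operatorname{diag}(a)W_1$ is unique, whereas only the predictions are unique. Their Theorem 2 is unaffected.

The two valleys in this example are permutations of each other, so the failure might look harmless. In general it has nothing to do with symmetry.

First, we identify the valleys exactly, under a rank assumption on the features entering the last hidden layer.

> *Each sample imposes one Boolean clause on the signs of the output weights. The valleys of the cell are the connected clusters of satisfying assignments.*

This gives the maximal number of valleys for every two-piece linear activation. It also gives a simple condition that restores the single valley for ReLU: any two samples with labels of opposite signs share three active units.

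Second, we count the valleys of a typical ReLU cell. Let the last hidden layer have even width $m$, let half of the $n$ labels be positive and half negative, and put $\alpha=n2^{-m/2}$. As $m\to\infty$, almost all cells behave as follows.

- **One valley.** For $\alpha$ below $\log4$, all minima of the cell are connected.
- **Exponentially many valleys.** For $\alpha$ between $\log4$ and $m\log2$, their number is $\big(2(1-e^{-\alpha/2})\big)^m e^{-\alpha+o(m)}$.
- **No valley.** For $\alpha$ above $m\log2$, the risk has no minimizer in the cell.

Thus a typical cell keeps its single valley only up to a fraction $2/m$ of the number of samples that it can fit. Theorem 3 below also covers odd widths and unbalanced labels.

**Notations.** We write $[m]=\{1,\dots,m\}$, and $\triangle$ denotes symmetric difference. Logarithms are natural unless a base is shown. The relation $u\asymp v$ means that $u/v$ lies between two positive constants. An event holds *with high probability* (whp) if its probability tends to one.

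## 2 Related work

The partition into cells appears in Soudry and Hoffer (2018) and Laurent and von Brecht (2018). Safran and Shamir (2016) additionally fix the signs of the output weights, and show that the resulting regions have connected sublevel sets. Liu (2020) observes that the minimizers of the convex problem associated with a cell can form an affine space, with two sign branches for each unit. Our question is how these branches are joined.

Several works consider typical cells. For generic inputs of dimension at least $n$, Karhadkar et al. (2023) prove that logarithmic width removes bad differentiable critical points with nonzero output weights from most cells. Dana et al. (2025) analyse gradient flow on orthogonal inputs in a regime where the output signs stay fixed. It fits the data exactly when every sample has an active unit with the correct output sign, and they show that this holds with probability at least $1-n(3/4)^m$. Their condition is our Boolean clause. We let the signs vary and study the whole solution space.

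Connectivity results for wide networks allow paths to leave a cell (Venturi et al., 2019; Nguyen, 2019; Kuditipudi et al., 2019). Our reduction from deep to shallow networks borrows their device of freeing a unit and then moving it. Nurisso et al. (2024) find a different obstruction involving output signs, caused by the conservation laws of gradient flow.

Solution graphs of Boolean formulas are studied by Gopalan et al. (2009), and their shattering in random problems by Achlioptas and Coja-Oghlan (2008). Typical solutions are isolated in the symmetric binary perceptron (Perkins and Xu, 2021; Abbe et al., 2021). Recently, Wang et al. (2026) studied single-variable connectivity in random $k$-SAT for large fixed $k$, and Zhao (2026) proved an isolation transition for clauses of logarithmic length. Our clauses are monotone and have linear length, and our connectivity threshold concerns every solution.

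That threshold is governed by isolated vertices, as in independent percolation on the cube (Erdős and Spencer, 1979; Dyer et al., 1987). Here one clause deletes exponentially many vertices at once, so a different proof is needed.

## 3 Valleys are the solution clusters of a Boolean formula

### 3.1 Preliminaries

Let $X\in\mathbb R^{d_0\times n}$ contain the inputs, and let $y_1,\dots,y_n\in\mathbb R$ be the labels. A network with $L\ge2$ layers computes

$$H_0=X,\qquad Z_k=W_kH_{k-1},\qquad H_k=h(Z_k)\quad(1\le k\le L-1),\qquad \hat y=a^TH_{L-1},$$

where $W_k\in\mathbb R^{d_k\times d_{k-1}}$. We write $m=d_{L-1}$. The activation is $h(z)=s_-z$ for $z\le0$ and $h(z)=s_+z$ for $z>0$, with $s_-\ne s_+$. The risk is $\hat{\mathcal R}=\frac1n\sum_j l(y_j,\hat y_j)$.

For $L=2$, this is the model in Section 4 of He et al. (2020). A first-layer bias can be included by appending a constant coordinate to the inputs.

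**Definition 1 (Cell and valley).** A *cell* is a nonempty set of parameters obtained by prescribing a strict sign for every entry of every $Z_k$. The vector $a$ is unrestricted. Let $M$ be the set of points that minimize the risk over the cell. A *valley* is a path component of $M$.

The numbers $c_{ij}=\operatorname{sgn}\big(y_j(H_{L-1})_{ij}\big)\in\{-1,0,1\}$ are constant on a cell. Sample $j$ is *live* if $c_{ij}\ne0$ for some $i$. Put

$$V=\{a\in\mathbb R^m:\ \text{for every live } j \text{ there is } i \text{ with } c_{ij}a_i>0\}.$$

The condition for sample $j$ is its *clause*.

**Definition 2 (Solution, cluster and solution complex).** A *solution* is a point of $V\cap\{-1,1\}^m$. Two solutions are adjacent if they differ in one coordinate, and a *cluster* is a component of this graph. A solution without neighbours is *frozen*. The *solution complex* is the union of the faces of $[-1,1]^m$ all of whose vertices are solutions.

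For ReLU, let $S_j\subseteq[m]$ be the set of last-layer units active on sample $j$. Identify a sign vector with the set $P$ of its positive coordinates. A live sample with $y_j>0$ gives the *positive clause* $S_j\cap P\ne\emptyset$. One with $y_j<0$ gives the *negative clause* $S_j\setminus P\ne\emptyset$.

### 3.2 Main results

We use two assumptions.

**Assumption 1.** All labels are nonzero. Each function $l(y_j,\cdot)$ is differentiable, strictly convex and minimized at $y_j$.

**Assumption 2.** The cell is *ample*. For $L=2$, this means that $X$ has rank $n$. For $L\ge3$, it means that the cell contains a point at which each of $H_1,\dots,H_{L-2}$ has rank $n$ after the deletion of any $n$ rows.

Assumption 1 includes squared loss. For deep networks, Assumption 2 does not require high-dimensional data.

**Proposition 1 (Most cells are ample).** There is an absolute constant $C$ with the following property. Let $L\ge3$ and $n,d_0\ge2$, and suppose that any $\min(n,d_0)$ inputs are linearly independent. If $d_1\ge Cn^2\log n$ and $d_k\ge Cn$ for $2\le k\le L-2$, then all but a fraction $Le^{-n}$ of the cells are ample.

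**Theorem 1 (Structure of the minima).** Suppose Assumptions 1 and 2 hold.

1. The set $M$ consists of the points of the cell that fit every live sample exactly.
2. The valleys are in bijection with the clusters. A valley contains a point with $\operatorname{sgn}(a)=\sigma\in\{-1,1\}^m$ if and only if $\sigma$ belongs to its cluster.
3. If $L=2$, then $M$ is the set of all local minima in the cell, and it is homotopy equivalent to the solution complex.

The possible shapes depend on the activation through the sign of $s_-s_+$.

**Corollary 1 (Extremal cells).** Let $L=2$ and $m\ge2$, and consider all datasets and cells satisfying Assumptions 1 and 2.

1. If $s_-s_+>0$, as for leaky ReLU, the maximal number of valleys is $2^{m-1}$.
2. If $s_-s_+=0$, as for ReLU, the maximal number is $\binom m{\lfloor m/2\rfloor}$.
3. If $s_-s_+<0$ and both label signs occur, then $M$ is always homotopy equivalent to the sphere $\mathbb S^{m-2}$.

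In cases 1 and 2, every simplicial complex with $m$ vertices is homotopy equivalent to the set of local minima of some cell.

**Theorem 2 (Shared units restore connectivity).** Let $h$ be ReLU, let Assumptions 1 and 2 hold, and suppose there are live samples of both label signs. Suppose $|S_j\cap S_k|\ge\kappa\ge3$ for all live samples with $y_j>0>y_k$. Then the cell has exactly one valley. If $L=2$, its homotopy groups vanish up to degree $\kappa-3$.

This is sharp. When $m=\kappa$ and every unit is always active, the solution complex is homotopy equivalent to $\mathbb S^{\kappa-2}$. The example in the introduction is the case $\kappa=2$.

### 3.3 Proof skeleton

Theorem 1 is proved in three stages in Appendix A.

**Stage (1): From minima to output weights.** On linearly independent inputs, each preactivation can be varied separately. It follows that a local minimum fits all live samples. For fixed $a$, the first layers that do so form a convex set, which is nonempty exactly when $a\in V$.

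**Stage (2): From output weights to sign vectors.** The set $V$ and the solution complex have convex covers with the same intersection pattern.

**Stage (3): From one hidden layer to any depth.** In an ample cell, the lower layers can be moved to a fixed position without changing $Z_{L-1}$ or $a$. What remains is a one-hidden-layer network on linearly independent inputs.

## 4 A phase diagram for typical cells

### 4.1 Preliminaries

In this section $h$ is ReLU, Assumption 1 holds, and the cell is chosen uniformly among the ample cells, which we assume to exist. Ampleness depends only on the lower layers, and it allows every sign pattern of $Z_{L-1}$. Hence $S_1,\dots,S_n$ are independent uniform subsets of $[m]$.

For $L=2$, this is the uniform distribution on all cells. If the inputs are orthogonal, it is also the distribution of the cell containing a standard Gaussian initialization. For fixed $L\ge3$ and $n\to\infty$, the results transfer to the uniform distribution on all cells under the conditions of Proposition 1.

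Let $n_+$ and $n_-$ count the positive and negative labels. We let $m\to\infty$ with $n_+\asymp n_-$, and define

$$\alpha=n2^{-m/2},\qquad \lambda_p=n_+2^{-p},\qquad \mu_p=n_-2^{p-m},$$

$$\Sigma_p=\log2+\tfrac12\log(1-e^{-\lambda_p})+\tfrac12\log(1-e^{-\mu_p})-\frac{\lambda_p+\mu_p}{m},\qquad \Sigma=\max_{p\in\{0,\dots,m\}}\Sigma_p .$$

### 4.2 Main results

**Theorem 3 (Number of valleys).** Fix $\varepsilon>0$, and let $N$ be the number of valleys of the cell. The following hold whp.

1. If $\Sigma\le-\varepsilon$ and $\alpha=O(1)$, then $N=1$.
2. If $\Sigma\ge\varepsilon$, then $N=\exp(m\Sigma+o(m))$.
3. If $\Sigma\le-\varepsilon$ and $\alpha\to\infty$, then $N=0$.

In cases 1 and 2 all samples are live, so the valleys consist of global minima of the whole loss surface.

**Corollary 2 (Two sharp thresholds).** Let $m$ be even and $n_+=n_-$. Then

$$\Sigma=\log\big(2(1-e^{-\alpha/2})\big)-\alpha/m.$$

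For fixed $\varepsilon>0$, whp the cell has one valley if $\alpha\le\log4-\varepsilon$, exponentially many if $\log4+\varepsilon\le\alpha\le(1-\varepsilon)m\log2$, and none if $\alpha\ge(1+\varepsilon)m\log2$.

Inside the middle phase, the distribution of the solutions among the valleys changes once more.

**Theorem 4 (From a dominant valley to frozen valleys).** Fix $\varepsilon>0$. The following hold whp.

1. If $\alpha=o(\log m)$, one cluster contains a fraction $1-o(1)$ of all solutions.
2. If $\alpha/\log m\to\infty$ and $\Sigma\ge\varepsilon$, a fraction $1-o(1)$ of all solutions are frozen.

On the valley of a frozen solution, no output weight ever vanishes or changes sign.

### 4.3 Discussions and proof techniques

**The valleys are not symmetric copies.** In the middle phase, the last-layer units have pairwise different activation patterns whp. No nontrivial permutation of them preserves the cell.

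**The valleys remain separated in the closed cell.** A path between two valleys must take $a$ outside $V$. If it stays in the closure of the cell, some live sample then has $y_j\hat y_j\le0$. We make no claim about paths that enter other cells.

**Where the exponent comes from.** A set of size $p$ is a solution with probability about $e^{-\lambda_p-\mu_p}$. Given this, each removal is forbidden with probability about $1-e^{-\lambda_p}$, and each addition with probability about $1-e^{-\mu_p}$. Thus $\Sigma$ counts frozen solutions, and the second moment method gives the lower bound on $N$.

**Excluding all other clusters.** The main work is the upper bound. For $\alpha=o(\log m)$, we prove that all nearly balanced solutions with at least $\sqrt m$ available additions, or that many removals, lie in one cluster. Given two of them, we bring them close together and then flip the same coordinates in both. We carry along a third sign vector between them, which need not be a solution. The common flips repair its violated clauses one at a time. Once repaired, it replaces one of the two solutions, and their distance drops by one. Appendix B gives the details.

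## 5 Conclusion and future directions

The valleys of an ample cell are the clusters of a Boolean formula. For a typical ReLU cell, minima appear at width $2\log_2n-2\log_2\log n+O(1)$, and they merge into one valley at width $2\log_2n+O(1)$. Three questions remain open.

- **Locate the loss of the dominant valley.** Theorem 4 determines its order, $\alpha\asymp\log m$, but not the constant.
- **Treat one hidden layer on dependent inputs.** The clauses remain necessary for an exact fit, but they are no longer sufficient.
- **Allow an output bias or several outputs.** The condition imposed by a sample then depends on more than the output signs.

## Appendix A. Proofs for Section 3

We use the nerve theorem in the following form (see Björner, 1995). Consider a finite cover of an open subset of $\mathbb R^m$ by open sets, or of a finite polyhedral complex by subcomplexes. If every nonempty intersection of members is contractible, then the space is homotopy equivalent to the nerve of the cover.

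### A.1 Stage (1)

Let $L=2$. Since $X$ has rank $n$, any entry of $Z=W_1X$ can be varied while the others stay fixed.

**Step (a). Identify the local minima.** At a local minimum, let $g_j$ be the derivative of $l(y_j,\cdot)$ at $\hat y_j$. Suppose $c_{ij}\ne0$, so that $h'(Z_{ij})\ne0$.

If $a_i\ne0$, stationarity in $Z_{ij}$ gives $g_j=0$. If $a_i=0$, a small change of $Z_{ij}$ preserves all predictions and therefore gives another local minimum. Stationarity in $a_i$ gives $\sum_kg_kh(Z_{ik})=0$ at both points, and subtraction again gives $g_j=0$.

Thus every live sample is fitted. The other predictions are zero throughout the cell, so any point fitting all live samples minimizes the risk over the cell. Hence the local minima, the points of $M$, and the points fitting all live samples coincide.

**Step (b). Project onto the output weights.** On $M$ we have $y_j\hat y_j>0$ for every live $j$, so $a\in V$. We construct a continuous section of the projection $M\to V$. For $a\in V$ and live $j$, put

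$$u_{ij}=\max(c_{ij}a_i,0),\qquad t_{ij}=1+\frac{(1+\|a\|_1)\,u_{ij}}{\sum_ku_{kj}^2}.$$

Then

$$D_j:=\sum_ic_{ij}a_it_{ij}=\sum_ic_{ij}a_i+1+\|a\|_1\ge1.$$

Give every $Z_{ij}$ its prescribed sign. Choose its magnitude so that $|h(Z_{ij})|=|y_j|t_{ij}/D_j$ if $c_{ij}\ne0$, and $|Z_{ij}|=1$ otherwise. Set $W_1=Z(X^TX)^{-1}X^T$. This point lies in the cell, fits every live sample, and depends continuously on $a$.

For fixed $a$, membership in $M$ is given by linear equations and strict linear inequalities in $W_1$. The fibres are therefore convex. Straight segments in the fibres deform $M$ onto the section, so $M\to V$ is a homotopy equivalence.

### A.2 Stage (2)

For $\tau\in\{-1,0,1\}^m$, define

$$U_\tau=\{a:\tau_ia_i>0\text{ whenever }\tau_i\ne0\},\qquad F_\tau=\{z\in[-1,1]^m:z_i=\tau_i\text{ whenever }\tau_i\ne0\}.$$

If $\tau\in V$, then $U_\tau\subseteq V$, and all vertices of $F_\tau$ are solutions. If $\tau$ violates clause $j$, fill in its zero coordinates with signs $\sigma_i$ such that $c_{ij}\sigma_i\le0$. This gives a vertex of $F_\tau$ that is not a solution.

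As $\tau$ ranges over $V\cap\{-1,0,1\}^m$, the sets $U_\tau$ therefore cover $V$, and the faces $F_\tau$ cover the solution complex. In either cover, a family intersects exactly when no two of its indices prescribe opposite signs to a coordinate. All intersections are convex. The nerves coincide, so the two spaces are homotopy equivalent.

Each solution $\sigma$ lies in both $U_\sigma$ and $F_\sigma$. Hence every component of $V$ contains exactly one cluster. Together with Stage (1), this proves Theorem 1 for $L=2$.

### A.3 Stage (3)

Let $L\ge3$, and mark with a star the point given by Assumption 2.

**Step (a). Move the lower layers.** We claim that every point of the cell is joined, within the cell and with $Z_{L-1}$ and $a$ constant, to a point with $W_k=W_k^*$ for all $k\le L-2$.

Treat $k=1,\dots,L-2$ in order, so that $H_{k-1}=H_{k-1}^*$ already holds. Choose a set $J$ of at most $n$ rows spanning the row space of $H_k$. Make four moves along straight segments.

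1. Move $W_{k+1}$ to a matrix supported on the columns in $J$ that has the same product with $H_k$.
2. Move the rows of $W_k$ outside $J$ to their starred values.
3. The rows of $H_k$ outside $J$ now have rank $n$. Move $W_{k+1}$ to a matrix supported outside $J$ that has the same product with $H_k$.
4. Move the rows of $W_k$ in $J$ to their starred values.

Every move keeps $Z_{k+1}$ constant. Moves 2 and 4 preserve the signs of $Z_k$, because their endpoints have the same signs. This proves the claim.

**Step (b). Apply the first two stages.** The slice with starred lower layers is a cell of a one-hidden-layer network on the linearly independent inputs $H_{L-2}^*$.

By Step (a), a minimizer over the whole cell has the same predictions as a minimizer over this slice. It therefore fits all live samples, and the converse holds as before. Moreover, every point of $M$ is joined in $M$ to the slice with $a$ fixed. By Stage (1), the projection $M\to V$ is surjective and induces a bijection of path components. Stage (2) now gives Theorem 1. ∎

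### A.4 Proof of Corollary 1

Taking $X=I_n$ lets us prescribe all activation signs and labels.

If $s_-s_+>0$, every $c_{ij}$ is nonzero and can have either sign. Clause $j$ excludes exactly the vertex $(-c_{ij})_{i\le m}$. Thus every proper subset of the cube is a solution set. A perfect matching of the cube shows that there are at most $2^{m-1}$ clusters, and one parity class attains this bound.

If $s_-s_+=0$, the possible clauses are exactly the positive and negative clauses described for ReLU. If $P\subseteq Q$ are solutions, so is every set between them. Representatives of different clusters therefore form an antichain, which has at most $\binom m{\lfloor m/2\rfloor}$ members by Sperner's theorem. For equality, let $p=\lfloor m/2\rfloor$, and take all positive clauses of size $m-p+1$ and all negative clauses of size $p+1$. The solutions are precisely the sets of size $p$.

If $s_-s_+<0$, all nonzero values of $h$ have the same sign. Then $V$ consists of the vectors with both a positive and a negative entry. Subtracting an increasing fraction of the mean deforms $V$ onto the nonzero vectors with sum zero. This set is homotopy equivalent to $\mathbb S^{m-2}$.

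Finally, let $\Delta$ be a simplicial complex on $[m]$. Its nonempty faces form a solution set in case 1. They also do so in case 2: use the positive clause $[m]$ and one negative clause for each nonface.

Cover the solution complex by its intersections with the hyperplanes $z_i=1$. The members indexed by a nonempty set $P$ intersect exactly when $P\in\Delta$. Their intersection is then the union of the cube faces $\{R:P\subseteq R\subseteq Q\}$ with $P\subseteq Q\in\Delta$, which is star-shaped about the vertex $P$. The nerve is $\Delta$. ∎

### A.5 Proof of Theorem 2

With $j$ and $k$ ranging over live samples, put

$$f(a)=\min_{y_j>0}\max_{i\in S_j}a_i,\qquad g(a)=\max_{y_k<0}\min_{i\in S_k}a_i.$$

Then $V=\{g<0<f\}$. Let $V'=\{g<f\}$. Adding a constant to all coordinates adds that constant to $f$ and $g$. The homotopy

$$a\mapsto a-t\,\frac{f(a)+g(a)}2\,\mathbf 1,\qquad 0\le t\le1,$$

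therefore preserves both $V$ and $V'$, and ends in $V$. So $V$ and $V'$ are homotopy equivalent.

The complement of $V'$ is the union, over $y_j>0>y_k$, of the closed convex polyhedra $\{\max_{i\in S_j}a_i\le\min_{i\in S_k}a_i\}$. On each of them, the coordinates in $S_j\cap S_k$ are equal. Each thus has codimension at least $\kappa-1$.

Any map of a sphere of dimension $r\le\kappa-3$ into $V'$ is homotopic to a piecewise linear one. Its cone from a generic point has dimension at most $\kappa-2$ and misses these polyhedra. Hence $V'$ is nonempty and connected, and its homotopy groups vanish up to degree $\kappa-3$. Apply Theorem 1. ∎

### A.6 Proof of Proposition 1

A *candidate* assigns to each first-layer unit a region of the hyperplane arrangement $\{w:w^Tx_j=0\}$, and to each later unit an open orthant of $\mathbb R^n$. Every cell is a candidate. It suffices to show that a uniform candidate is an ample cell with probability at least $1-Le^{-n}$.

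Choose a uniform candidate. For every unit, independently draw a point of its region or orthant from a fixed density. This defines the rows $w^TX$ of $Z_1$ and the rows of all later $Z_k$. If the matrices $h(Z_k)$, $k\le L-2$, have the rank property of Assumption 2, then all equations $Z_{k+1}=W_{k+1}h(Z_k)$ are solvable. The candidate is then an ample cell.

Fix $r\in\mathbb R^n$ with $r_j\ne0$. The function $\sum_tr_th(z_t)$ is linear on each region or orthant. On two that differ only in the $j$-th sign, its linear expressions differ by the nonzero form $r_j(s_+-s_-)z_j$. It is therefore almost surely nonzero on at least one member of each such pair.

Orthants are all paired in this way, as are the regions when $d_0\ge n$. When $d_0<n$, the formula of Cover (1965) gives $2\sum_{t\le d_0-1}\binom{n-1}t$ regions and $2\sum_{t\le d_0-2}\binom{n-2}t$ pairs. Since $\binom{n-1}t\le(n-1)\binom{n-2}{t-1}$ for $t\ge1$, the second number is at least $1/n$ times the first.

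Consequently, until rank $n$ is reached, each new row raises the rank with conditional probability at least $q$. Here $q=1/n$ in the first layer and $q=1/2$ in the others. For a layer of width $d$ with $q(d-n)\ge2n$, the rank property fails with probability at most

$$\binom dn\Pr\big(\operatorname{Bin}(d-n,q)<n\big)\le(ed/n)^ne^{-q(d-n)/8}.$$

This is at most $e^{-n}$ once $d$ exceeds a large constant times $nq^{-1}\log(2/q)$. Sum over the layers. ∎

## Appendix B. Proofs for Section 4

### B.1 Conventions

The *support* of a clause $S$ at a set $P$ is $S\cap P$ if the clause is positive, and $S\setminus P$ if it is negative. The clause is violated if its support is empty. It *blocks* coordinate $i$ if its support is $\{i\}$. A coordinate that no clause blocks is *safe*.

Flipping a safe coordinate creates no new violated clause, whether or not $P$ is a solution. A solution is frozen exactly when it has no safe coordinate. Members of $P$ can be blocked only by positive clauses, and nonmembers only by negative ones.

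If $|P|=p$, the expected number of positive clauses with a prescribed support is $\lambda_p$. For negative clauses it is $\mu_p$. We have

$$\lambda_p\asymp\alpha2^{m/2-p},\qquad\mu_p\asymp\alpha2^{p-m/2}.\tag{1}$$

Thus $\Gamma=\min_p(\lambda_p+\mu_p)$ is attained at some $p_*=m/2+O(1)$, and $\Gamma\asymp\lambda_{p_*}\asymp\mu_{p_*}\asymp\alpha$. Since $\Sigma_{p_*}\le\Sigma\le\log2-\Gamma/m$,

$$\Sigma=\log2-\Gamma/m+o(1)\qquad\text{if }\alpha\to\infty.\tag{2}$$

Except in part 3 of Theorem 3, our hypotheses imply $\alpha=O(m)$. The binomial tail bound $\Pr(|S_j|<m/10)\le2^{-0.53m}$ then shows that whp

$$|S_j|\ge m/10\quad\text{for every }j.\tag{3}$$

In these cases all samples are live whp. We may therefore compute probabilities with the convention that an empty clause is violated everywhere.

### B.2 Stage (1): Many solutions and many frozen solutions

**Lemma 1.** Fix $c>0$ and suppose $c\le\lambda_p,\mu_p\le m$. Put

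$$\pi_{\rm sol}=e^{-\lambda_p-\mu_p},\qquad\pi_{\rm fr}=\pi_{\rm sol}(1-e^{-\lambda_p})^p(1-e^{-\mu_p})^{m-p}.$$

If $\binom mp\pi_{\rm fr}\ge e^{cm}$, then whp there are at least $\frac12\binom mp\pi_{\rm fr}$ frozen solutions of size $p$. The same statement holds for solutions, with $\pi_{\rm sol}$ in place of $\pi_{\rm fr}$.

*Proof.* By (1), $p=m/2+O(\log m)$, and $n_\pm$ are exponentially large in $m$. First use independent Poisson numbers of clauses, with means $n_\pm-n_\pm^{2/3}$. This changes $\lambda_p$ and $\mu_p$ by exponentially small amounts. The numbers of clauses with different signs or supports at $P$ are independent Poisson variables. Hence the event $E_P$ that $P$ is a frozen solution has probability $\pi=(1+o(1))\pi_{\rm fr}$.

Let $|P|=|Q|=p$ and $|P\setminus Q|\ge\sqrt m$. Call a clause *shared* if its supports at $P$ and at $Q$ both have size at most one. The number $k$ of shared clauses is Poisson with mean

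$$\eta\le(m+1)^2(\lambda_p+\mu_p)2^{-\sqrt m}=o(1).$$

Given the shared clauses, $E_P$ and $E_Q$ are independent. The event $E_P$ requires that no unshared clause is violated at $P$. It also requires an unshared blocker for each coordinate not blocked by a shared clause, which exempts at most $k$ coordinates. With $b=1-e^{-c/2}$, its conditional probability is therefore at most $\pi e^\eta b^{-k}$. Thus

$$\Pr(E_P\cap E_Q)\le\pi^2e^{2\eta}\,\mathbb E\,b^{-2k}=\pi^2e^{2\eta+\eta(b^{-2}-1)}=(1+o(1))\pi^2.$$

For each $P$, only $e^{o(m)}$ sets $Q$ of size $p$ have $|P\setminus Q|<\sqrt m$. The number $Y$ of frozen solutions of size $p$ therefore satisfies

$$\mathbb EY^2\le(1+o(1))(\mathbb EY)^2+e^{o(m)}\mathbb EY.$$

Chebyshev's inequality gives $Y=(1+o(1))\mathbb EY$ whp.

Whp the original model is obtained by adding between $0$ and $2n_\pm^{2/3}$ independent clauses of each sign. One of these is violated at a given set of size $p$ with probability at most $2\lambda_pn_+^{-1/3}+2\mu_pn_-^{-1/3}=o(1)$. A frozen solution that survives remains frozen. By Markov's inequality, a fraction $1-o(1)$ survive whp.

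For solutions, repeat the argument without the blocking requirements. ∎

### B.3 Stage (2): All rich solutions are connected

Throughout this stage and the next, assume $\alpha=o(\log m)$. Fix a constant $B\ge2$ and put $K=\lceil\sqrt m\rceil$.

The *band* consists of the sets whose size is within $B$ of $m/2$. A solution in the band is *rich* if it has $K$ safe members or $K$ safe nonmembers. A set is *central* if its size is within $3B+3$ of $m/2$. The two *sides* of a family of sets are their intersection and the complement of their union.

**Lemma 2 (Steering).** Whp the following holds for all central sets $R_1,R_2,R_3$, which need not be distinct or be solutions. Let $I_1,\dots,I_K$ be disjoint sets of size one or two in one side. Let $T$ be a subset of the other side with $|T|\ge m/100$. Then there are an index $t$ and $2K$ elements of $T$ that are safe at $R_r\triangle\{i\}$ for every $r\in\{1,2,3\}$ and every $i\in I_t$.

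*Proof.* Let $\Lambda$ be the largest of the $\lambda_p$ and $\mu_p$ over central sizes $p$, and put $A=6\Lambda+2=o(\log m)$. At a central set, the number of clauses that block some coordinate is a sum of independent indicators with mean at most $\Lambda m$. By Chernoff's bound it exceeds $Am$ with probability at most $2^{-Am}\le4^{-m}$. So whp it is at most $Am$ at every central set. Call this event $\mathcal E$.

Fix the sets in the statement. By symmetry, suppose the $I_t$ lie in $I=R_1\cap R_2\cap R_3$. Call a clause a *blocker* of $k\in T$ if it blocks $k$ at some $R_r$. Such a clause $S$ is negative and satisfies $S\cap T=\{k\}$. Different elements of $T$ therefore have disjoint sets of blockers.

For $i\in I$, a clause blocks $k$ at $R_r\setminus\{i\}$ exactly when it blocks $k$ at $R_r$ and does not contain $i$. It suffices to find an index $t$ and $2K$ elements $k\in T$ all of whose blockers contain $I_t$.

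Reveal $S\setminus I$ for every negative clause. This determines all blockers, while the sets $S\cap I$ remain independent and uniform. If there are more than $3Am$ blockers in total, $\mathcal E$ fails. Otherwise at least $m/200$ elements of $T$ have at most $600A$ blockers each.

For these elements $k$ and all $t$, the events "every blocker of $k$ contains $I_t$" are mutually independent. Each has probability at least $4^{-600A}=m^{-o(1)}$. For one $t$, fewer than $2K$ of them occur with probability at most $\exp(-m^{1-o(1)})$. This happens for all $K$ indices with probability at most $\exp(-m^{3/2-o(1)})$.

There are only $e^{O(m)}$ choices of the $R_r$, the $I_t$ and $T$. A union bound finishes the proof. ∎

**Lemma 3.** Whp a solution exists, and all rich solutions belong to one cluster.

*Proof.* Assume (3) and the conclusion of Lemma 2. The rest of the argument is deterministic.

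Suppose a family of at most three central sets has $K$ *marked* coordinates in one side. Let $T$ be a subset of the other side with $|T|\ge m/100$. A *step towards $T$* applies Lemma 2 to the marked singletons and flips the resulting coordinate in every set. It then replaces the marks by $K$ elements of $T$ that are safe at all the new sets.

If the old marks were safe at a set, the step creates no violated clause at that set. Successive steps alternate between additions and removals.

Let $P$ and $Q$ be rich solutions, each with $K$ safe coordinates marked in one of its sides. We move them within their clusters until they coincide.

**Step (a). Bring the solutions close.** While $|P\triangle Q|>m/40$, both $P\setminus Q$ and $Q\setminus P$ have at least $m/100$ elements, because $|P|-|Q|=O(1)$. Let $P$ alone step towards whichever of these two sets is opposite to its marks. From the second step on, the flipped coordinate lies in $P\triangle Q$. So we reach $|P\triangle Q|\le m/40$.

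**Step (b). Give them common safe coordinates.** If the marks of $P$ lie in $P$, first let it step towards its complement. Now let it step towards $P\cap Q$, which gives it $2K$ safe coordinates there. Then do the same for $Q$.

The moves of $Q$ remove at most one element from $P\cap Q$. We can therefore choose $K$ disjoint pairs $I_t=\{i_t,i_t'\}\subseteq P\cap Q$, with $i_t$ safe at $P$ and $i'_t$ safe at $Q$. Apply Lemma 2 to $P,Q$ with $T=[m]\setminus(P\cup Q)$. For the resulting $t$, remove $i_t$ from $P$ and $i_t'$ from $Q$.

We now have the following invariant: *$P$ and $Q$ are solutions, $|P\triangle Q|\le m/30$, and $K$ marked coordinates in one side of the pair are safe at both.*

**Step (c). Reduce the distance by one.** Suppose $P\ne Q$. Choose $u\in P\setminus Q$ if $|P|\ge|Q|$, and $u\in Q\setminus P$ otherwise. Put $G=P\triangle\{u\}$. The triple $P,Q,G$ has the same sides as the pair $P,Q$.

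Let the triple step towards the whole side opposite to the marks. The sets $P$ and $Q$ remain solutions, and the new marks are also safe at $G$. Later steps of the triple create no violated clause at any of the three sets.

Suppose a clause $S$ is violated at $G$. Then $S$ misses one side. By (3), it meets the other side in at least $m/10-m/30\ge m/100$ elements, and flipping any of them satisfies it.

If the marks lie in the side that $S$ meets, first step towards the other side. If $S$ is still violated, step towards its intersection with the side it meets. All marks now lie in $S$, so one further step satisfies it.

Repeating this turns $G$ into a solution. All steps preserve symmetric differences, so $G$ is adjacent to $P$ and closer to $Q$ by one. Replace $P$ by $G$. The invariant persists, and iteration gives $P=Q$.

It remains to check that all sets stayed central. By alternation, $|Q|$ stays within one of its initial value, and so does $|P|$ during Steps (a) and (b). At the start of Step (c) the sizes differ by at most $2B+2$. Joint steps preserve this difference, and the choice of $u$ gives $\big||G|-|Q|\big|\le\max\big(1,\big||P|-|Q|\big|\big)$. Every size is therefore within $3B+3$ of $m/2$.

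For existence, take any set $G$ of size $\lfloor m/2\rfloor$, mark any $K$ of its members, and apply the repair procedure of Step (c) to $G$ alone. ∎

### B.4 Stage (3): The remaining solutions

**Lemma 4.** The expected number of solutions in the band that are not rich is at most

$$\sum_{|p-m/2|\le B}2^m\binom mK^2(\beta_p\beta_p')^{m/2-B-K},\tag{4}$$

where $\beta_p=1-e^{-\lambda_p}+o(1/m)$ and $\beta_p'=1-e^{-\mu_p}+o(1/m)$.

If $\alpha=O(1)$ and $B$ is sufficiently large, then whp every solution outside the band lies in the cluster of a rich solution.

*Proof.* Condition on a set $P$ of size $p$ being a solution. The supports of the positive clauses are independent and uniform among the $2^p-1$ nonempty subsets of $P$. A given member is blocked with probability

$$\beta_p=1-\Big(1-\frac1{2^p-1}\Big)^{n_+}=1-e^{-\lambda_p}+o(1/m).$$

When balls are thrown independently into bins, the probability that several given bins are all occupied is at most the product of the individual probabilities (Dubhashi and Ranjan, 1998). Hence $t$ given members are all blocked with probability at most $\beta_p^t$. The negative clauses give the analogous bound for nonmembers, independently.

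A solution in the band that is not rich has $p-K$ blocked members and $m-p-K$ blocked nonmembers. A union bound over these sets gives (4).

For the second claim, use (1) to choose $B$ such that $\mu_p\le1/100$ for $p\le m/2-B+1$, and $\lambda_p\le1/100$ for $p\ge m/2+B-1$. Consider a set whose size is in the first range. Any $t$ given nonmembers are all blocked with probability at most $\mu_p^t$, by a union bound over distinct blocking clauses. So the set has fewer than $K$ safe nonmembers with probability at most

$$\binom mK100^{-(m/2-K)}=o(2^{-m}).$$

Whp there is no such set. Every solution below the band can then add safe coordinates until it enters the band, where it is rich. The argument above the band is symmetric. ∎

### B.5 Proofs of Theorem 3 and Corollary 2

By Theorem 1, $N$ is the number of clusters. By passing to subsequences, we may assume that $\alpha$ is bounded or tends to infinity.

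**Lower bound in part 2.** Let $\Sigma_p=\Sigma\ge\varepsilon$. Then $(1-e^{-\lambda_p})(1-e^{-\mu_p})>1/4$ and $\lambda_p+\mu_p<m$, so $1/4<\lambda_p,\mu_p<m$. By (1), $p=m/2+O(\log m)$. Hence $\binom mp\pi_{\rm fr}=\exp(m\Sigma+o(m))$. Each frozen solution is a cluster, so Lemma 1 gives the lower bound.

**Bounded $\alpha$.** Choose $B$ as in Lemma 4. By Lemmas 3 and 4, whp $1\le N\le1+Y$, where $Y$ counts the solutions in the band that are not rich. In the band,

$$2\sqrt{\beta_p\beta_p'}=e^{\Sigma_p}+o(1)\le e^\Sigma+o(1).$$

Therefore (4) gives

$$\mathbb EY\le e^{o(m)}\big(e^\Sigma+o(1)\big)^{m-2B-2K}.$$

If $\Sigma\le-\varepsilon$, this tends to zero, which proves part 1. If $\Sigma\ge\varepsilon$, Markov's inequality gives the upper bound in part 2.

**Growing $\alpha$.** Here we discard empty clauses, as in the definition of $V$. A positive clause is nonempty and violated at a given set of size $p$ with probability $2^{-p}-2^{-m}$. For a negative clause, this probability is $2^{p-m}-2^{-m}$. The expected number of solutions is thus at most

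$$2^m\exp(-\Gamma+n2^{-m})=2^m\exp\big(-(1-o(1))\Gamma\big).$$

By (2) and Markov's inequality, this gives the upper bound in part 2 and also proves part 3. The final assertion of Theorem 3 follows from (3). ∎

For Corollary 2, note that $t\mapsto\log(1-e^{-e^t})$ is concave: its derivative is $x/(e^x-1)$ at $x=e^t$, which is decreasing. So $\Sigma_p$ is concave in $p$ and symmetric about $m/2$. Its maximum is at $p=m/2$, where $\lambda_p=\mu_p=\alpha/2$.

The resulting expression is concave in $\alpha$. For large $m$, it is bounded below by a positive constant at both ends of the middle range, and hence throughout it. It is bounded above by a negative constant on the two outer ranges. Apply Theorem 3. ∎

### B.6 Proof of Theorem 4

**Part 1.** By passing to subsequences, assume that $\alpha\to0$, $\alpha\asymp1$ or $\alpha\to\infty$. In the first case there is only one cluster, by Theorem 3. In the other two, Lemma 1 gives whp at least

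$$\tfrac12\binom m{p_*}e^{-\Gamma}=2^mm^{-O(1)}$$

solutions. By Lemma 3, it suffices to show that negligibly many solutions lie outside the cluster of the rich ones.

In the band, $\beta_p,\beta'_p\le1-m^{-o(1)}$. So (4) is at most $2^m\exp(-m^{1-o(1)})$, which is negligible.

If $\alpha\asymp1$, Lemma 4 deals with the solutions outside the band. If $\alpha\to\infty$, then by (1) their expected number is at most

$$\binom m{\lfloor m/2\rfloor}\sum_{|p-m/2|>B}\exp\big(-c\alpha2^{|p-m/2|}\big)$$

for a constant $c>0$. Since $\Gamma=O(\alpha)$, this is $o\big(\binom m{p_*}e^{-\Gamma}\big)$ when $B$ is a sufficiently large constant. Markov's inequality proves part 1.

**Part 2.** At $p=p_*$, both $me^{-\lambda_p}$ and $me^{-\mu_p}$ tend to zero. Hence $\pi_{\rm fr}=(1-o(1))e^{-\Gamma}$. Also $\log2-\Gamma/m\ge\Sigma\ge\varepsilon$. By Lemma 1, whp the number of frozen solutions is at least a constant times $2^me^{-\Gamma}/\sqrt m$.

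Two adjacent sets of sizes $p$ and $p+1$ are both solutions only if the smaller satisfies all positive clauses and the larger satisfies all negative clauses. This has probability at most $e^{-\lambda_p-\mu_{p+1}}$. Now

$$\lambda_p+\mu_{p+1}=(\lambda_p+\mu_p)+\mu_p=(\lambda_{p+1}+\mu_{p+1})+\lambda_{p+1},$$

and $\mu_p\lambda_{p+1}\asymp\alpha^2$. Thus $\lambda_p+\mu_{p+1}\ge\Gamma+c\alpha$ for a constant $c>0$.

The expected number of solutions that are not frozen is therefore at most $m2^me^{-\Gamma-c\alpha}$. Since $\alpha/\log m\to\infty$, this is $o(2^me^{-\Gamma}/\sqrt m)$. Markov's inequality proves part 2. ∎
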